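\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}

\title{Optimal Approximation of Information Gain\\
via Prediction Rewards with Random Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that must reduce its uncertainty about a variable with $n$ values is
often trained by paying it for correct guesses. Satsangi et al.\ (2020) showed
that if a correct guess earns $m\in[1,n]$ more than a wrong one, the expected
reward approximates negative entropy with error at most
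$\log\frac{e^m+n-1}{em}$. This is at least $(1-o(1))\log n$ for every $m$, as
is the error of any fixed reward with $n$ guesses. We keep the $n$ guesses and
the cap $m$, but draw the stake on each guess at random and announce it. We
determine the best possible error up to an absolute constant factor for all $n$
and $m$. It equals $\log\frac{n}{em}+o(1)$ when $1\ll m\ll n$, and it is of
order $e^{-m/n}$ when $m\ge n$. We also solve a deterministic version, in which
$N$ possible answers are divided among several questions and the rewards are
added. There the best error is of order $\log(1+n^2/N^2)$, so $n$ answers
already give an error that does not grow with $n$.
\end{abstract}

\section{Introduction}

In active perception, an agent chooses what to observe in order to learn about
an unknown variable $y$. It may select cameras to locate a person, or glimpses
to classify an image. The natural objective is the information gained about
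$y$, which corresponds to rewarding the negative entropy of the agent's belief
\cite{araya}. A model-free agent does not have this belief. It is therefore
common to let the agent guess $y$ and to pay it when the guess is right.

Satsangi, Lim, Whiteson, Oliehoek and White \cite{source} quantified the cost of
this substitution. Suppose that $y$ has $n$ values, that a correct guess earns
$r'$, and that a wrong guess earns $r''$. We call $m=r'-r''$ the \emph{stake}.
For $1\le m\le n$, their main theorem bounds the gap between negative entropy
and the shifted expected reward by an expression that simplifies to
\begin{equation}\label{eq:old}
\log\frac{e^m+n-1}{em}.
\end{equation}
Entropy itself ranges over an interval of length $\log n$, and \eqref{eq:old} is
never below $\log n-\log\log n-O(1)$. A finer analysis cannot help, because
\eqref{eq:old} is attained for integer $m$. The remedy proposed in
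\cite{source} is to offer the agent more predictions, each giving one more
tangent plane. This amounts to covering the simplex by Kullback--Leibler balls
\cite{tang,compton}, and it needs exponentially many predictions in $n$ to reach
constant error.

In this paper we show that the original $n$ guesses suffice. The environment
draws a stake $w_i\in[0,m]$ for each guess $i$ and announces the stakes before
the agent guesses. With a suitable distribution of stakes, the error falls from
\eqref{eq:old} to
\[
\log\frac{n}{em}+O\bigl(\sqrt{m/n}\bigr)\quad\text{for }1\le m\le n,
\qquad\qquad O\bigl(e^{-m/n}\bigr)\quad\text{for }m\ge n.
\]
At $m=\sqrt n$ this halves the leading term of the error of the best fixed
reward. At $m=n$ our error is below $1.2$ for every $n$. We prove matching lower
bounds for all distributions of stakes.

Our starting point is an identity of Br\"ummer \cite{brummer}, which writes the
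logarithmic loss as an average of weighted misclassification losses. His weights
are unbounded and have infinite mean. The new content here is the optimal error
under a cap on the weights, together with distributions that achieve it.

We then remove the randomness. If the agent answers several fixed questions and
collects the sum of their rewards, $\Theta(n/\sqrt\epsilon)$ possible answers in
total are necessary and sufficient for a small error $\epsilon$. Both results
bound the information lost by a reward-maximizing policy in any partially
observable environment.

\section{Problem Setting}

The agent acts in a partially observable Markov decision process (POMDP), and the
target $y\in Y=\{1,\dots,n\}$, $n\ge2$, is a function of the hidden state. Its
belief $b$ is the conditional distribution of $y$ given its history, and lies in
the probability simplex $\Delta$. We write $H(b)=-\sum_ib_i\log b_i$, with natural
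logarithms.

A \emph{prediction reward} with $K$ predictions is a table $R(i,j)$, the payment
for prediction $j\in\{1,\dots,K\}$ when $y=i$. We allow the table to be random,
with integrable entries. It is drawn afresh at each step, independently of the
state and the history. It is shown to the agent only for making its prediction,
which does not affect the environment. The expected reward of the best
prediction is
\[
\rho'(b)=\E\max_j\sum_ib_iR(i,j).
\]
Its \emph{error} is
\[
\err(\rho')=\max_{\Delta}\,(H+\rho')-\min_{\Delta}\,(H+\rho').
\]
Equivalently, this is the least $\epsilon$ such that
$0\le -H-(\rho'-c)\le\epsilon$ on $\Delta$ for some constant $c$. It is the
quantity bounded in \cite{source}, where $c=\log(e^{r'}+(n-1)e^{r''})$.

Our main result concerns \emph{right-or-wrong rewards with stakes at most $m$}:
\begin{equation}\label{eq:reward}
R(i,j)=r''_i+w_i\one\{i=j\},\qquad i,j\in Y,\qquad 0\le w_i\le m.
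\end{equation}
The joint distribution of $(r'',w)$ is arbitrary, and $\EE(n,m)$ denotes the
infimum of the error over all such distributions. The main theorem of
\cite{source} treats the case $w_i=m$, $r''_i=r''$. For a reward of the form
\eqref{eq:reward},
\[
\rho'(b)=\langle b,\E r''\rangle+\Phi_w(b),
\qquad\text{where}\quad \Phi_w(b)=\E\max_iw_ib_i .
\]
All our constructions of this form have $r''=0$.

\begin{table}[t]
\centering
\caption{Notation}
\begin{tabular}{ll}
\toprule
$u_k$, $u$ & the uniform beliefs on $\{1,\dots,k\}$ and on $Y$\\
$w$, $m$ & the random vector of stakes and the cap on its entries\\
$\Phi_w(b)$ & the expected stake won by the best guess\\
$\EE(n,m)$ & the least error with $n$ guesses and stakes at most $m$\\
$\DD(n,N)$ & the least error with fixed questions having $N$ answers in total\\
\bottomrule
\end{tabular}
\end{table}

\section{A Sharp Connection between Information Gain and Random Stakes}

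This section determines $\EE(n,m)$. The lower bound compares the reward at a few
simple beliefs. The two upper bounds come from one family of stakes, obtained by
modifying the largest values of reciprocal exponential variables. Before giving
the details, we state the result for integer $m$ in a form that can be compared
with \eqref{eq:old}.

\medskip\noindent
\textbf{Informal Theorem Statement:} For $m\le n$, random stakes replace the term
$e^m$ in \eqref{eq:old} by $em$, up to an additive $O(\sqrt{m/n})$, and they can
do no better. Beyond $m=n$, the best error decays like $e^{-m/n}$.

\subsection{Main Theoretical Result}

We use two standard facts.

\smallskip\noindent
\textbf{Property 1:} For $s\in\mathbb R^n$,
$\max_{b\in\Delta}\{H(b)+\langle b,s\rangle\}=\log\sum_ie^{s_i}$.

\smallskip\noindent
\textbf{Property 2:} For $t\ge0$, $1-e^{-t}\le 2t/(2+t)$. Equivalently,
$(t-2)e^t+t+2\ge0$. Consequently $t/(e^t-1)$ is convex on $(0,\infty)$, since its
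second derivative is $e^t((t-2)e^t+t+2)/(e^t-1)^3$.

\smallskip
For $m>0$, define
\begin{equation}\label{eq:ell}
A=\min_{k\in\{1,\dots,n\}}\Bigl(\log k+\frac mk\Bigr),
\qquad
\ell(n,m)=\log\bigl(1+(n-1)e^{-A}\bigr).
\end{equation}
If $m\le n$ is an integer, the minimum is at $k=m$. In that case $A=\log(em)$ and
$\ell(n,m)=\log\frac{em+n-1}{em}$.

We first record the exact error of a fixed stake. It also follows from the
classical relations between entropy and error probability \cite{feder}.

\begin{lemma}\label{lem:fixed}
The fixed stakes $w_i=m$ have error $\log(e^m+n-1)-A$.
\end{lemma}
\begin{proof}
By Property 1, the maximum of $H(b)+m\max_ib_i$ is $\log(e^m+n-1)$. Its value at
$u_k$ is $\log k+m/k$, so its minimum is at most $A$. For the reverse inequality,
fix $b$ and set $s_i=\max\{0,A+\log b_i\}$. If exactly $k\ge1$ of these numbers
are positive, concavity of the logarithm gives $\sum_is_i\le k(A-\log k)\le m$.
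If none is positive, their sum is $0$. In both cases
$m\max_ib_i\ge\langle b,s\rangle\ge A-H(b)$.
\end{proof}

The next proposition limits what can be gained by randomizing.

\begin{proposition}\label{prop:lower}
Every reward of the form \eqref{eq:reward} has error at least $\ell(n,m)$.
\end{proposition}
\begin{proof}
Average $H+\rho'$ over all permutations of the coordinates of $b$. This does not
increase the difference between its maximum and minimum. It leaves $H$ unchanged,
makes $\langle b,\E r''\rangle$ constant, and replaces $w$ by a randomly permuted
copy. We may therefore assume $r''=0$.

Let $F=H+\Phi_w$ and $a=\min F$. Since $F(u_k)\le\log k+m/k$ for every $k$, we
have $a\le A$. Also $\E w_1=F(u_1)\ge a$. The agent can always guess $1$, so
$\Phi_w(b)\ge ab_1$ for all $b$. Property 1 now gives
$\max F\ge\log(e^a+n-1)$. Hence
\[
\max F-\min F\ge\log\bigl(1+(n-1)e^{-a}\bigr)\ge\ell(n,m).\qedhere
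\]
\end{proof}

For the upper bounds, it is enough to control the largest stake in expectation.
This change of measure is familiar from extreme value theory \cite{falk}.

\begin{lemma}\label{lem:tilt}
Let $W$ be a random vector with positive entries and $\E\max_iW_i\le m$. Then
there is a random vector $w\in[0,m]^n$ with $\Phi_w=\Phi_W$.
\end{lemma}
\begin{proof}
Put $S=\max_iW_i$. Reweight the distribution of $W$ by the density $S/\E S$, and
under the new distribution set $w=(\E S)W/S$, where $\E S$ is the original mean.
Then $w_i\le m$, and the two factors cancel in the expectation of $\max_iw_ib_i$.
\end{proof}

We now define the stakes. Let $X_1,\dots,X_n$ be independent exponential
variables of mean one. For parameters $B>0$ and $L\ge1$, set
\begin{equation}\label{eq:W}
W_i=\begin{cases}B&\text{if }X_i\le L/B,\\ 1/X_i&\text{otherwise.}\end{cases}
\end{equation}
With $L=1$ this caps $1/X_i$ at $B$. With $L>1$ it also raises all values between
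$B/L$ and $B$ to the cap. For $x\ge0$ we have $\Pr(1/W_i>x)=e^{-\lambda(x)}$, where
\[
\lambda(x)=\one\{x\ge1/B\}\max\{x,L/B\}.
\]
Substituting $s=1/t$ in $\Phi_W(b)=\int_0^\infty\Pr(\max_iW_ib_i\ge s)\,ds$ and
using independence gives
\begin{equation}\label{eq:integral}
\Phi_W(b)=\int_0^\infty\Bigl(1-e^{-\sum_i\lambda(tb_i)}\Bigr)\frac{dt}{t^2}.
\end{equation}
For $b_i>0$, write $z_i=1/(Bb_i)$. Sums involving $z_i$ run over these indices
only. Then
\begin{equation}\label{eq:z}
\lambda(tb_i)=b_i\one\{t\ge z_i\}\max\{t,Lz_i\},
\qquad
H(b)=\log B+\sum_ib_i\log z_i .
\end{equation}

The choice $L=1$ is suited to large stakes.

\begin{proposition}\label{prop:large}
If $L=1$, then $\err(\Phi_W)\le n/B$ and $\E\max_iW_i\le n\log(1+2B/n)$.
\end{proposition}
\begin{proof}
Fix $b$ and let $\beta(t)=\sum_ib_i\one\{t\ge z_i\}\in[0,1]$. By \eqref{eq:z},
\[
\sum_i\lambda(tb_i)=t\beta(t),
\qquad
H(b)=\log B+\int_0^\infty\bigl(\one\{t\ge1\}-\beta(t)\bigr)\frac{dt}{t}.
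\]
Let $\psi(x)=e^{-x}-1+x$ and
$c_0=\int_0^\infty(t\one\{t\ge1\}-\psi(t))\,t^{-2}dt$. This integral converges
absolutely and does not depend on $b$. Adding \eqref{eq:integral} to the formula
for $H$ yields
\begin{equation}\label{eq:remainder}
H(b)+\Phi_W(b)=\log B+c_0+\int_0^\infty\frac{\psi(t)-\psi(t\beta(t))}{t^2}\,dt .
\end{equation}
On $[0,t]$ we have $0\le\psi'\le t$, so the integrand in \eqref{eq:remainder} lies
between $0$ and $1-\beta(t)$. Moreover,
\[
\int_0^\infty(1-\beta(t))\,dt=\sum_ib_iz_i\le\frac nB .
\]
This proves the error bound. For the second claim, apply \eqref{eq:integral} at
$u$ and use Property 2:
\[
\E\max_iW_i=n\Phi_W(u)=n\int_{n/B}^\infty\frac{1-e^{-t}}{t^2}\,dt
\le n\int_{n/B}^\infty\frac{2\,dt}{t(2+t)}=n\log\Bigl(1+\frac{2B}{n}\Bigr).\qedhere
\]
\end{proof}

Smaller stakes require a different choice. To come close to equality in
Proposition~\ref{prop:lower}, a typical set of about $m$ guesses must contain a
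stake close to the cap. Raising stakes to the cap arranges this. We must also
check that it barely increases the maximum of $H+\Phi_W$.

\begin{proposition}\label{prop:moderate}
If $B=m$ and $L\ge3$, then for every $b\in\Delta$,
\[
\log(em)+\log(1-e^{1-L})\ \le\ H(b)+\Phi_W(b)\ \le\ \log\Bigl(n+\frac{me^L}{L}\Bigr).
\]
\end{proposition}
\begin{proof}
\emph{Upper bound.} Let $\hat y$ be the smallest index maximizing $W_ib_i$. Put
$p_i=\Pr(\hat y=i)$ and $s_i=\E[W_i\one\{\hat y=i\}]$, so that
$\Phi_W(b)=\langle b,s\rangle$. We claim that
\begin{equation}\label{eq:si}
e^{s_i}\le1+\frac{e^L}{L}\,mp_i .
\end{equation}
If $mp_i\le L$, this follows from $s_i\le mp_i$ and the chord bound
$e^x\le1+(e^L-1)x/L$ on $[0,L]$. Suppose that $mp_i>L$. By \eqref{eq:W},
$\Pr(W_i>v)\le\max\{1/v,L/m\}$. Therefore
\begin{align*}
s_i&\le\int_0^m\min\{p_i,\Pr(W_i>v)\}\,dv\\
&\le\int_0^{1/p_i}p_i\,dv+\int_{1/p_i}^{m/L}\frac{dv}{v}+\int_{m/L}^m\frac Lm\,dv
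=L+\log\frac{mp_i}{L},
\end{align*}
which again gives \eqref{eq:si}. Sum \eqref{eq:si} over $i$, use $\sum_ip_i=1$,
and apply Property 1.

\emph{Lower bound.} By \eqref{eq:z}, the sum $\sum_i\lambda(tb_i)$ is an average
with weights $b_i$. Apply Jensen's inequality to the concave function $1-e^{-x}$
inside \eqref{eq:integral}. This gives
\[
H(b)+\Phi_W(b)\ge\log m+\sum_ib_if(z_i),
\]
where
\[
f(z)=\log z+\int_z^\infty\frac{1-e^{-\max\{t,Lz\}}}{t^2}\,dt
=\log z+\frac{1-e^{-Lz}}{z}+\int_{Lz}^\infty\frac{e^{-t}}{t}\,dt .
\]
The second form follows by splitting the integral at $Lz$ and integrating by
parts. Differentiating,
\[
f'(z)=\frac{1-e^{-Lz}}{z^2}\,g(z),\qquad g(z)=z-1+\frac{Lz}{e^{Lz}-1}.
\]
By Property 2, $g$ is convex, and $g(z)\to0$ as $z\downarrow0$. At $z_0=1-1/L$,
\[
g(z_0)=-\frac1L+\frac{L-1}{e^{L-1}-1}\le0,
\]
because $L^2-L+1\le e^{L-1}$ for $L\ge3$. Thus $g\le0$ on $(0,z_0]$, and
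$f\ge f(z_0)$ on that interval. For $z\ge z_0$, put $a=1-e^{1-L}$. Then
\[
f(z)\ge\log z+\frac az\ge1+\log a .
\]
Hence $f\ge1+\log a$ on $(0,\infty)$, which proves the lower bound.
\end{proof}

These propositions combine into our main result.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $m>0$,
\[
\ell(n,m)\le\EE(n,m)\le60\,\ell(n,m),
\]
and $\EE(n,m)-\ell(n,m)\to0$ whenever $n\to\infty$ and $m/n\to0$. More precisely:
\begin{enumerate}
\item[(a)] If $m\le2\log2$, then $\EE(n,m)=\ell(n,m)=\log(1+(n-1)e^{-m})$.
\item[(b)] If $1\le m\le n$, then
\[
\log\frac{n}{em}-\frac1{m^2}\le\ell(n,m)\le\EE(n,m)\le\log\frac{n}{em}+7\sqrt{\frac mn}.
\]
\item[(c)] If $m\ge n$, then
\[
\frac25\,e^{-m/n}\le\ell(n,m)\le\EE(n,m)\le\frac{2}{e^{m/n}-1}\le4\,e^{-m/n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:lower} gives $\EE\ge\ell$. Since $\ell=\log(e^A+n-1)-A$,
Lemma~\ref{lem:fixed} gives
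\begin{equation}\label{eq:fixedgap}
\EE-\ell\le\log\frac{e^m+n-1}{e^A+n-1}\le\frac{e^m}{n-1}.
\end{equation}

(a) By convexity of $k\log k$, we have $k\log k/(k-1)\ge2\log2\ge m$ for $k\ge2$.
Thus $\log k+m/k\ge m$ for all $k$. So $A=m$, and the middle term of
\eqref{eq:fixedgap} vanishes.

(b) Take $k=\lceil m\rceil$ in \eqref{eq:ell}. From $\log(k/m)\le k/m-1$ we get
\[
A\le\log(em)+\frac{(k-m)^2}{km}\le\log(em)+\frac1{m^2}.
\]
As $A\ge0$, we have $\ell\ge\log n-A$, which proves the first inequality. For the
last one, let $\theta=\sqrt{m/n}\le1$ and use Proposition~\ref{prop:moderate} with
$L=3-\log\theta$. Its stakes are at most $m$, and their error is at most
\[
\log\frac n{em}+\log\Bigl(1+\frac{e^3\theta}{L}\Bigr)-\log(1-e^{-2}\theta)
\le\log\frac n{em}+\Bigl(\frac{e^3}{3}+\frac1{e^2-1}\Bigr)\theta .
\]
The coefficient of $\theta$ is less than $7$.

(c) Taking $k=n$ in \eqref{eq:ell} gives $\ell\ge\log(1+\frac12e^{-m/n})$. Now use
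$\log(1+x)\ge\frac45x$ for $0\le x\le\frac14$. For the upper bound, use
Proposition~\ref{prop:large} with $B=\frac n2(e^{m/n}-1)$. Then $\E\max_iW_i\le m$,
and Lemma~\ref{lem:tilt} provides stakes in $[0,m]$ with error at most
$n/B=2/(e^{m/n}-1)$.

It remains to deduce the two opening claims. In case (a), $\EE=\ell$, and in case
(c), $\EE\le10\ell$. Since $\ell$ is nonincreasing in $m$, part (c) also shows that
\begin{equation}\label{eq:seventh}
\ell(n,m)\ge\ell(n,n)\ge\frac{2}{5e}>\frac17\qquad\text{for }m\le n.
\end{equation}
In case (b) this gives $\EE\le\ell+8\le57\ell$. Finally, let $n\to\infty$ and
$m/n\to0$. If $m\le\frac12\log n$, then \eqref{eq:fixedgap} bounds $\EE-\ell$ by
$\sqrt n/(n-1)$. Otherwise, (b) bounds it by $7\sqrt{m/n}+4/\log^2n$ for large $n$.
Both bounds tend to zero.
\end{proof}

Part (a) shows that the 0-1 reward analyzed in \cite{source} is exactly optimal at
$m=1$, even among random stakes. The benefit of randomness is that the error keeps
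falling as the cap grows. We can read off the cap needed for a given accuracy.

\begin{corollary}[Stakes needed for error $\epsilon$]\label{cor:stake}
Let $0<\epsilon\le1/7$. A right-or-wrong reward with error at most $\epsilon$ exists
for $m=n\log(1+2/\epsilon)$. Every such reward has $m\ge n\log(2/(5\epsilon))$.
\end{corollary}
\begin{proof}
The construction in part (c) gives existence. Conversely, \eqref{eq:seventh}
forces $m>n$, so the lower bound in (c) applies.
\end{proof}

\subsection{Consequences of the Theory}\label{sec:consequences}

\textbf{Choosing informative actions.} For a sensing policy $\pi$ with beliefs
$b^t$ and a discount factor $\gamma<1$, let
\[
V(\pi)=-\E\sum_{t\ge0}\gamma^tH(b^t),\qquad V'(\pi)=\E\sum_{t\ge0}\gamma^t\rho'(b^t).
\]
If $\err(\rho')\le\epsilon$, then $V-V'$ takes values in an interval of length
$\epsilon/(1-\gamma)$. Hence a policy that is within $\delta$ of optimal for $V'$ is
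within $\delta+\epsilon/(1-\gamma)$ of optimal for $V$. For the same reason, an action
that maximizes the next expected reward is within $\epsilon$ of the largest expected
information gain. Theorem~\ref{thm:main} allows $\epsilon=4e^{-m/n}$ for $m\ge n$, in
every POMDP.

A fixed stake can lose almost all of the available information. Let $y$ be uniform,
and split $Y$ into blocks of size $k\ge2$. One sensor reveals the block of $y$.
Another reveals $y$ with probability $1/k$ and otherwise reveals nothing. The second
has the higher guessing accuracy, so every fixed stake $m>0$ selects it. Yet their
information gains are $\log(n/k)$ and $(\log n)/k$. With $k$ of order $\log n$, the
loss is $\log n-\log\log n-O(1)$.

\medskip\noindent
\textbf{Returning to 0-1 rewards.} Dividing the reward by $m$ does not change the
best policy. Our rewards can thus be implemented by paying $1$ for a correct guess
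$i$ with the announced probability $w_i/m$, and paying $0$ otherwise. One nat of
information is then worth $1/m$ in expected reward. Accuracy is therefore bought
with a weaker training signal, and Corollary~\ref{cor:stake} states how much
weakening is unavoidable. A prediction network that outputs class probabilities $q$
needs no additional input: it guesses $\arg\max_iw_iq_i$.

\subsection{Connection to Other Reward Tables}

We next compare Theorem~\ref{thm:main} with tables that need not have the form
\eqref{eq:reward}. A fixed table corresponds to a covering of $\Delta$ in
Kullback--Leibler (KL) divergence, a problem studied by Tang \cite{tang}. The
following counting and volume bounds are of a standard kind. We prove them because
Section~\ref{sec:questions} needs them in this form.

\begin{lemma}\label{lem:cover}
Let $\rho'(b)=\max_{j\le K}\langle b,r_j\rangle$ have error $\epsilon$. Then, for every
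integer $t\ge1$,
\[
\epsilon\ge\log\frac nt-\frac{\log K}{t},
\qquad\text{and also}\qquad
\epsilon\ge\frac18K^{-2/(n-1)}.
\]
\end{lemma}
\begin{proof}
Shift all entries so that $-H-\epsilon\le\rho'\le-H$. Property 1 gives
$\sum_ie^{r_j(i)}\le1$ for every $j$. Let $\hat b$ be the empirical distribution of
$t$ independent uniform labels. Since $H(\hat b)\le\log t$,
\[
t^{-t}e^{-t\epsilon}\le\E e^{t\rho'(\hat b)}
\le\sum_j\Bigl(\frac1n\sum_ie^{r_j(i)}\Bigr)^t\le Kn^{-t}.
\]
This is the first bound.

For the second, let $q_j\in\Delta$ be proportional to $e^{r_j}$, so that
$\log q_j\ge r_j$ entrywise. Each $b$ then satisfies
$\mathrm{KL}(b\|q_j)\le\epsilon$ for some $j$. By Pinsker's inequality, $b$ is within
total variation distance $\tau=\sqrt{\epsilon/2}$ of $q_j$, so
$b\in q_j+\tau(\Delta-\Delta)$. In dimension $d=n-1$, the volume of $\Delta-\Delta$ is
$\binom{2d}{d}\le4^d$ times that of $\Delta$ \cite{rogers}. Hence $K(4\tau)^d\ge1$.
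\end{proof}

For $K\ge2$, taking $t=\lceil\log K\rceil$ gives
$\epsilon\ge\log(n/\lceil\log K\rceil)-1$. So a fixed table with $n$ predictions has
error at least $\log n-\log\log n-O(1)$, however large its entries are, and constant
error requires $K=e^{\Omega(n)}$. For example, the tracking grid in \cite{source} has
$n=2500$ cells. The 0-1 reward on this grid has error about $6.82$, and every fixed
table with $2500$ predictions has error above $4.7$. Random stakes with $m=6n$ have
error below $0.005$.

One could also randomize the whole table, allowing partial credit for wrong guesses.
For $K=n$ and $1\le m\le n$, the next proposition shows that this improves on
Theorem~\ref{thm:main} by at most $2\log\log n+O(1)$.

\begin{proposition}\label{prop:general}
Let $R$ be a random table with $K\ge2$ predictions and $|R(i,j)-R(i,j')|\le m$ for all
$i,j,j'$. Its error $\epsilon$ satisfies
\[
\epsilon\ge\log\frac{n}{\lceil2m\log n\log K\rceil}-3 .
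\]
\end{proposition}
\begin{proof}
We may assume $\epsilon\le\log n$. Given $R$, let $j_0$ be the first best prediction at
$u$, and put
\[
d_j(i)=R(i,j)-R(i,j_0),\qquad v=\frac1n\sum_i\max_jd_j(i).
\]
The mean of $v$ is the average of $\rho'$ over the vertices of $\Delta$, minus
$\rho'(u)$. Hence $\E v\le\log n+\epsilon\le2\log n$.

Keep $R$ fixed, and let $D=d_j(I)$ for a uniform label $I$. Then $|D|\le m$ and
$\E_ID\le0$, so its positive and negative parts satisfy
$\E_ID_+\le\min\{v,\E_ID_-\}$. Set $\theta=1/(2\log n)<1$. Bounding the exponential by
its chords on $[-m,0]$ and $[0,m]$ gives
\begin{align*}
\E_Ie^{\theta D/m}
&\le1+\frac{e^\theta-1}{m}\E_ID_+-\frac{1-e^{-\theta}}{m}\E_ID_-\\
&\le1+(e^\theta+e^{-\theta}-2)\frac vm\le e^{2\theta^2v/m}.
\end{align*}
Let $\hat b$ be the empirical distribution of $t=\lceil2m\log n\log K\rceil$ uniform
labels, independent of each other and of $R$. By Jensen's inequality,
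\[
\E_{\hat b}\max_j\langle\hat b,d_j\rangle
\le\frac{m}{\theta t}\log\sum_j\bigl(\E_Ie^{\theta d_j(I)/m}\bigr)^t
\le\frac{m\log K}{\theta t}+2\theta v\le1+2\theta v .
\]
Since $\hat b$ has mean $u$, averaging over $R$ yields $\E\rho'(\hat b)-\rho'(u)\le3$.
On the other hand, $H(\hat b)\le\log t$ implies
$\rho'(\hat b)-\rho'(u)\ge\log(n/t)-\epsilon$.
\end{proof}

\section{Deterministic Rewards from Several Questions}\label{sec:questions}

In \cite{source}, the error is reduced by letting the agent \emph{choose} among several
prediction variables. Here we ask it to answer \emph{all} of them. Question $l$ has $K_l$
possible answers with fixed reward vectors $r^l_1,\dots,r^l_{K_l}$, and the rewards are
added:
\begin{equation}\label{eq:sum}
\rho'(b)=\sum_l\max_{j\le K_l}\langle b,r^l_j\rangle .
\end{equation}
The total number of answers, $\sum_lK_l$, is the size of the output layer of a network
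that answers the questions. Let $\DD(n,N)$ be the infimum of the error of \eqref{eq:sum}
subject to $\sum_lK_l\le N$. The entries of the reward vectors are unrestricted.

Our construction combines the chain rule on a binary tree, as in hierarchical softmax
\cite{morin}, with the threshold representation of binary scoring rules
\cite{schervish}. Using the same number of thresholds at every node would give an error
bound proportional to the depth of the tree. We avoid this by giving more thresholds to
the higher nodes, of which there are few.

\begin{lemma}\label{lem:tree}
For every integer $k\ge1$, there is a reward \eqref{eq:sum} with at most $2(2k-1)(n-1)$
answers in total, at most two per question, and error at most $\pi^4/(24k^2)$.
\end{lemma}
\begin{proof}
Let $\eta(x)=x\log x+(1-x)\log(1-x)$. For an integer $s\ge1$, let $\eta_s$ be its
piecewise linear interpolant at the nodes $\sin^2(\pi a/(2s))$, $a=0,\dots,s$. Suppose
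that $x$ lies strictly between consecutive nodes $p<p'$, and let $P\in\{p,p'\}$ be random
with mean $x$. Then $\eta_s(x)-\eta(x)$ is the expected KL divergence of
$\mathrm{Bernoulli}(P)$ from $\mathrm{Bernoulli}(x)$. Bounding this by the $\chi^2$
divergence and using the Cauchy--Schwarz inequality,
\begin{align}
0\le\eta_s(x)-\eta(x)&\le\frac{(x-p)(p'-x)}{x(1-x)}
=1-\frac{pp'}{x}-\frac{(1-p)(1-p')}{1-x}\notag\\
&\le1-\Bigl(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Bigr)^2
=\sin^2\frac{\pi}{2s}\le\frac{\pi^2}{4s^2}.\label{eq:interp}
\end{align}

For $g\in\{1,\dots,n-1\}$, define $h=h(g)\ge1$ by requiring that $g/2^{h-1}$ be an odd
integer. Set
\[
S_g=Y\cap(g-2^{h-1},\,g+2^{h-1}],\qquad T_g=Y\cap(g-2^{h-1},\,g].
\]
The sets $S_g$ are the branching nodes of the dyadic tree on $Y$, and $T_g$ is the left
child of $S_g$. Writing $b(S)=\sum_{i\in S}b_i$, the chain rule reads
\[
-H(b)=\sum_gb(S_g)\,\eta\Bigl(\frac{b(T_g)}{b(S_g)}\Bigr),
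\]
where terms with $b(S_g)=0$ are zero. Define $\rho'$ by replacing $\eta$ with
$\eta_{kh(g)}$ in term $g$. The sets $S_g$ with a given value of $h$ are disjoint, so
\eqref{eq:interp} gives
\[
0\le H+\rho'\le\sum_{h\ge1}\frac{\pi^2}{4k^2h^2}=\frac{\pi^4}{24k^2}.
\]

We now write $\rho'$ in the form \eqref{eq:sum}. The convex function $\eta_s$ is an affine
function plus nonnegative multiples of $\max\{0,x-p\}$, one for each of its $s-1$ interior
nodes $p$. Term $g$ of $\rho'$ is therefore a linear function of $b$ plus $kh(g)-1$
nonnegative multiples of functions $\max\{0,b(T_g)-p\,b(S_g)\}$. Each of these is a
question with two answers. Since
\[
\sum_gh(g)=\sum_{a\ge0}\Bigl\lfloor\frac{n-1}{2^a}\Bigr\rfloor<2(n-1),
\]
there are fewer than $(2k-1)(n-1)$ such questions. One further question, with a single
answer, collects the linear terms.
\end{proof}

Up to a constant factor in the error, questions with more than two answers give no
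advantage.

\begin{theorem}\label{thm:questions}
There are absolute constants $c,C>0$ such that, for all $n,N\ge2$,
\[
c\log\Bigl(1+\frac{n^2}{N^2}\Bigr)\le\DD(n,N)\le C\log\Bigl(1+\frac{n^2}{N^2}\Bigr).
\]
Explicitly,
\begin{align}
\log\frac{n}{2N}&\le\DD(n,N)\le\log\Bigl\lceil\frac{2n}{N}\Bigr\rceil+\frac{\pi^4}{24}
&&\text{for }N\ge2,\label{eq:fewanswers}\\
\frac{(n-1)^2}{8e^2N^2}&\le\DD(n,N)\le\frac{260\,n^2}{N^2}
&&\text{for }N\ge4n.\label{eq:manyanswers}
\end{align}
\end{theorem}
\begin{proof}
For the upper bound in \eqref{eq:manyanswers}, use Lemma~\ref{lem:tree} with
$k=\lfloor N/(4n)\rfloor\ge N/(8n)$, and note that $64\pi^4/24<260$.

For the upper bound in \eqref{eq:fewanswers}, split $Y$ into
$n'=\min\{n,\lfloor N/2\rfloor+1\}$ groups of size at most $\lceil2n/N\rceil$. The entropy
of $y$ exceeds that of its group by an amount in $[0,\log\lceil2n/N\rceil]$. Apply
Lemma~\ref{lem:tree} to the group with $k=1$, which uses at most $2(n'-1)\le N$ answers.

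For the lower bounds, observe that \eqref{eq:sum} is a maximum of $\prod_lK_l\le2^N$ linear
functions. The first bound of Lemma~\ref{lem:cover}, with $t=N$, gives the lower bound in
\eqref{eq:fewanswers}. When $N\ge4n$, we use a better count. Identify the affine hull of
$\Delta$ with $\mathbb R^d$, where $d=n-1$. Mont\'ufar, Ren and Zhang
\cite[Theorem 3.6]{montufar} show that a map on $\mathbb R^d$ whose $l$th coordinate is a
maximum of $K_l$ affine functions has at most
\[
\sum_{|S|\le d}\ \prod_{l\in S}(K_l-1)
\]
linear regions, where $S$ ranges over sets of coordinates. This number is at most
$\sum_{j\le d}\binom Nj\le(eN/d)^d$. The function \eqref{eq:sum} is convex and is affine on
each region. On $\Delta$ it is thus a maximum of at most $(eN/d)^d$ linear functions. The
second bound of Lemma~\ref{lem:cover} gives the lower bound in \eqref{eq:manyanswers}.

The first claim follows from \eqref{eq:fewanswers} when $N\le n/4$, and from
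\eqref{eq:manyanswers} when $N\ge4n$. In between, \eqref{eq:fewanswers} bounds $\DD(n,N)$
above by a constant, and $\DD(n,N)\ge\DD(n,4n)\ge1/(512e^2)$.
\end{proof}

With $N=n$, the number of predictions in the main theorem of \cite{source}, the error is
below $5$ for every $n$. For small $\epsilon$, error $\epsilon$ takes
$\Theta(n/\sqrt\epsilon)$ answers. By Lemma~\ref{lem:cover}, a choice among prediction
variables takes at least $(8\epsilon)^{-(n-1)/2}$. The policy guarantees of
Section~\ref{sec:consequences} apply to these rewards without change.

\section{Related Work}

Belief-dependent rewards and their piecewise linear approximations were introduced for
POMDPs by Araya-L\'opez et al.\ \cite{araya}. Spaan et al.\ \cite{spaan} use prediction
actions instead, and the two models are equivalent \cite{equivalence}. The error bound that
we improve is from \cite{source}. Lauri and Oliehoek \cite{lauri} extend prediction rewards
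to teams of agents and adapt the tangent planes to the beliefs that a policy reaches. Our
bounds are uniform over beliefs and require no such adaptation.

The exact relations between entropy and unweighted error probability are classical
\cite{feder,ho}, and they settle the case of a fixed stake. For general fixed tables, the
relevant results are the KL covering bounds of Tang \cite{tang}, of Adler, Tang and
Polyanskiy \cite{adler}, and of Compton et al.\ \cite{compton}. Every such covering is
subject to Lemma~\ref{lem:cover}. Quadratic spacing of nodes near the ends of an interval,
which we use in \eqref{eq:interp}, also appears in this literature \cite{permutation}.

The closest antecedent of our stakes is Br\"ummer's thesis \cite[Section 7.4]{brummer}; see
also the account by Ferrer and Ramos \cite{ferrer}. Br\"ummer charges $1/((n-1)a_i)$ for
misclassifying label $i$, with $a$ uniform on the simplex, and recovers the logarithmic loss
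exactly. Up to a common random factor, these weights are the variables $1/X_i$ that we modify
in \eqref{eq:W}. Zero error with unbounded stakes is thus known. So is zero error with a
continuum of predictions, by paying $\log q_y$ for a reported distribution $q$
\cite{barber}. To our knowledge, the optimal error with bounded stakes, or with a bounded
total number of answers, had not been determined.

Functions of the form $\Phi_w$ are studied in extreme value theory as D-norms and as support
functions of max-zonoids \cite{falk,molchanov}. Sums of two-answer questions are support
functions of zonotopes. General approximation theorems for zonoids \cite{blm,siegel} use a
number of summands that grows roughly like $\epsilon^{-2}$ in high dimension.
Theorem~\ref{thm:questions} shows that the correct rate for entropy is $\epsilon^{-1/2}$.

\section{Conclusions \& Future Work}

We determined, up to a constant factor, how well a right-or-wrong reward with bounded stakes
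can approximate negative entropy, and up to an additive $o(1)$ when the stakes are $o(n)$. The
error of order $\log n$ in \cite{source} comes from fixing the reward table. With random
stakes and the same $n$ guesses, a cap of $n(\log(1/\epsilon)+O(1))$ is necessary and
sufficient for a small error $\epsilon$. Without randomness, $\Theta(n/\sqrt\epsilon)$ answers
to several questions achieve the same accuracy.

The exact constant in Theorem~\ref{thm:main} remains open when $m$ is of order $n$ or larger,
as does the size of the gain from partial credit allowed by Proposition~\ref{prop:general}.
Our results concern expected rewards. How the variance of random stakes affects the speed of
learning is a separate question, which we have not studied.

\end{document}
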